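# The Optimal Cost of Distributed Linearly Separable Computation with Arbitrary Data Assignment and Long Messages Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed linearly separable computation, a master recovers $\mathsf K_c$ linear combinations of $\mathsf K$ messages from workers that each hold some of them. For $\mathsf K_c=1$, the optimal communication cost under any data assignment is $1/r$, where $r$ is the smallest replication factor. Zhang, Wan, Cheng, Shao and Caire asked for the optimal tradeoff when $\mathsf K_c>1$, and gave bounds that meet in some cases. We show that no algorithm determines this tradeoff exactly when messages may be arbitrarily long. For every $\mathsf K_c\ge2$ there is a fixed $\mathsf K$ for which it is undecidable whether an assignment meets their converse bound. This holds, both for linear and for unrestricted schemes, for every fixed generic coefficient matrix over a finite field. A random matrix over a large field is generic with high probability. For linear schemes the result also holds as the field size tends to infinity. The proof realizes any finite system of rank conditions on differences of matrix products as a slice of a rate region. Its converse uses the polynomial Freiman–Ruzsa theorem to extract subspaces from nonlinear schemes.

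## I. Introduction

Communication between workers and a master is a main bottleneck of distributed computing. When datasets are replicated, coding can reduce it. Gradient coding [2] does so for one sum of partial results. Distributed linearly separable computation [3] does so for $\mathsf K_c$ linear combinations, whose coefficients are usually drawn at random from a large field.

### A. Overview of earlier work

The known results depend on who chooses the data assignment.

- *Designed assignment.* The original formulation [3] lets the master place the data, and obtains optimal costs under the cyclic assignment at minimum computation cost.
- *Arbitrary assignment, $\mathsf K_c=1$.* Jahani-Nezhad and Maddah-Ali [4] showed that only the least replicated dataset matters.
- *Arbitrary assignment, $\mathsf K_c>1$.* Zhang et al. [1] gave a converse and an achievable bound for every assignment, and left the exact tradeoff open. For a prescribed task, Guang et al. [5] solved the case of three datasets. Xu and Ge [6] expressed the linear capacity as an optimization over block lengths and subspaces.

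There was reason to expect a general formula. The network has one hop and one receiver, and random coefficients have led to explicit capacities in related problems [7], [8].

### B. Main contributions

We consider linear combinations of whole messages, with no bound on the message length.

- **Undecidability.** For every $\mathsf K_c\ge2$ and a suitable fixed $\mathsf K$, no algorithm decides whether the converse of [1] is tight for a given assignment. The task can be any fixed generic one, and the schemes can be linear or unrestricted. For $\mathsf K_c=2$, it is undecidable whether two linear combinations cost no more than one.
- **Universality.** For generic tasks, the assignment and the rates alone can impose any finite system of rank conditions on differences of matrix products. At the rates involved, nonlinear schemes succeed exactly when linear ones do.
- **Consequences.** For generic tasks, a rate region can fail to be semialgebraic. The optimal cost can depend on the characteristic of the field, and need not be attained at any finite length.

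### C. Notation convention

We write $[n]=\{1,\dots,n\}$, $X_{\mathcal A}=(X_n:n\in\mathcal A)$ and $R(\mathcal A)=\sum_{n\in\mathcal A}R_n$. Throughout, $\mathbb F$ is a finite field and $p$ is its characteristic.

Many objects depend on a suppressed sequence index, and limits are taken along that index. For an additive subgroup $U$ of $\mathbb F^{\mathsf L}$, its *size* is $\|U\|=\log|U|/(\mathsf L\log|\mathbb F|)$. Write $U\lesssim V$ if $\|U\|-\|U\cap V\|\to0$, and $U\approx V$ if also $V\lesssim U$. These relations are transitive and are preserved by sums, intersections and homomorphic images. If $U\lesssim V$ and $\|U\|-\|V\|\to0$, then $U\approx V$.

For $\ell\times\ell$ matrices, write $\mathbf M\approx\mathbf M'$ if $\operatorname{rank}(\mathbf M-\mathbf M')/\ell\to0$. This relation is preserved by sums and products.

## II. System Model and Related Results

### A. Problem formulation

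Dataset $k\in[\mathsf K]$ produces a message $W_k$. The messages are independent and uniform on $\mathbb F^{\mathsf L}$. The task is
$$Y=\mathbf F\,[W_1;\dots;W_{\mathsf K}]=\sum_k\mathbf f_kW_k ,$$
where $\mathbf F\in\mathbb F^{\mathsf K_c\times\mathsf K}$ has columns $\mathbf f_k$ and is known to everyone. An assignment $\mathbf A$ gives worker $n\in[\mathsf N]$ the datasets in $\mathcal S_n$. The set of workers that store dataset $k$ is $\mathcal C_k\ne\emptyset$.

*1) Computing phase.* Worker $n$ sends $X_n\in\mathbb F^{\mathsf L_n}$, a function of $(W_k:k\in\mathcal S_n)$. The scheme is *linear* if all these functions are $\mathbb F$-linear. Its *cost* is $\max_n\mathsf L_n/\mathsf L$.

*2) Decoding phase.* The master estimates $Y$ from $X_{[\mathsf N]}$.

A rate vector $(R_n)$ is *achievable* if there are schemes with $\mathsf L\to\infty$, vanishing error probability and $\limsup\mathsf L_n/\mathsf L\le R_n$ for all $n$. These vectors form a closed region $\mathcal R(\mathbf A,\mathbf F)$.

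**Objective.** The optimal cost $\mathsf C^\star(\mathbf A,\mathbf F)$ is the least $\mathsf C$ with $(\mathsf C,\dots,\mathsf C)\in\mathcal R(\mathbf A,\mathbf F)$. Restricting to linear schemes gives $\mathcal R_{\rm lin}$ and $\mathsf C^\star_{\rm lin}$.

Four pairwise independent vectors in a plane can be written as $\mathbf f$, $\mathbf f'$, $a\mathbf f+b\mathbf f'$ and $a'\mathbf f+b'\mathbf f'$. Their *cross-ratio* is $a'b/(ab')$.

**Definition 1.** For $\mathsf K_c\ge2$, the task $\mathbf F$ is *generic* if

1. any $\mathsf K_c$ columns are linearly independent, and
2. modulo the span of any $\mathsf K_c-2$ columns, the cross-ratio of any four other columns lies in no proper subfield of $\mathbb F$.

Over a prime field the second condition is empty, so a Vandermonde matrix with distinct nodes is generic.

For fixed $\mathsf K$ and $\mathsf K_c$, a uniformly random $\mathbf F$ is generic with probability $1-O(|\mathbb F|^{-1/2})$. Indeed, the first condition fails with probability $O(1/|\mathbb F|)$. Given $ab\ne0$ and $a'b'\ne0$, a cross-ratio is uniform on $\mathbb F\setminus\{0\}$. The proper subfields contain at most $2|\mathbb F|^{1/2}$ elements in total.

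### B. Review of related results

**Theorem 1 ([4]).** For $\mathsf K_c=1$, nonzero coefficients and a sufficiently large field, the optimal linear cost is $1/r$, where $r=\min_k|\mathcal C_k|$.

The next statement is the converse of [1, Theorem 3 and Proposition 1], solved for the cost.

**Theorem 2 ([1]).** If any $\mathsf K_c$ columns of $\mathbf F$ are independent, then
$$\mathsf C^\star(\mathbf A,\mathbf F)\ \ge\ \mathsf C_{\rm cut}(\mathbf A):=\max_{\emptyset\ne\mathcal Q\subseteq[\mathsf K]}\frac{\min\{|\mathcal Q|,\mathsf K_c\}}{\big|\bigcup_{k\in\mathcal Q}\mathcal C_k\big|}.$$

The bound applies to all schemes. Given the messages outside $\mathcal Q$, the task still has an entropy of $\min\{|\mathcal Q|,\mathsf K_c\}\mathsf L$ symbols, which the workers that store $\mathcal Q$ must supply.

We also use results from additive combinatorics and group theory. For laws $\mu,\nu$ on a finite abelian group, the entropic Ruzsa distance is
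$$d[\mu;\nu]=H(Z-Z')-\tfrac12H(Z)-\tfrac12H(Z'),$$
where $Z\sim\mu$ and $Z'\sim\nu$ are independent. It is nonnegative and satisfies the triangle inequality [9]. Let $\mathrm u_\Lambda$ denote the uniform law on a subgroup $\Lambda$.

**Theorem 3 (Polynomial Freiman–Ruzsa theorem [9, Theorem 1.3]).** There is an absolute constant $c$ with the following property. For any laws $\mu,\nu$ on a finite abelian group of exponent $p$, some subgroup $\Lambda$ satisfies $d[\nu;\mathrm u_\Lambda]\le cp^3d[\mu;\nu]$.

**Theorem 4.**

(a) (Kharlampovich [10].) Some finitely presented solvable group has an undecidable word problem.

(b) (Slobodskoi [11]; see [12, Section 2].) In some finitely presented group, it is undecidable whether a given word is nontrivial in some finite quotient.

## III. Main Results

### A. Undecidability and universality

**Theorem 5 (Undecidability).** Fix $\mathsf K_c\ge2$. There are an integer $\mathsf K$, a computable sequence $\mathbf A_1,\mathbf A_2,\dots$ of assignments of $\mathsf K$ datasets, and an undecidable set $\Omega$ of positive integers such that the following holds for every finite field and every generic $\mathbf F$.

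(a) If $m\in\Omega$, then $\mathsf C^\star(\mathbf A_m,\mathbf F)=\mathsf C^\star_{\rm lin}(\mathbf A_m,\mathbf F)=\mathsf C_{\rm cut}(\mathbf A_m)$.

(b) If $m\notin\Omega$, then $\mathsf C^\star(\mathbf A_m,\mathbf F)>\mathsf C_{\rm cut}(\mathbf A_m)$. Moreover, $\mathsf C^\star_{\rm lin}(\mathbf A_m,\mathbf F)\ge\mathsf C_{\rm cut}(\mathbf A_m)+\delta_m$, where $\delta_m>0$ depends on neither the field nor the task.

For $\mathsf K_c=2$, the value $\mathsf C_{\rm cut}(\mathbf A_m)$ is the cost $1/r$ of Theorem 1.

Thus no algorithm decides from $(\mathbf A,\mathsf C)$ whether cost $\mathsf C$ is achievable for a fixed generic task of this size. For linear schemes, the same is true of achievability with high probability for a random task as $|\mathbb F|\to\infty$.

Requiring the cost to be attained exactly does not remove the difficulty.

**Theorem 6 (Exact attainment).** Fix $\mathsf K_c\ge2$. There is an integer $\mathsf K$ such that, for every fixed generic $\mathbf F\in\mathbb F^{\mathsf K_c\times\mathsf K}$, it is undecidable whether a given $\mathbf A$ admits a zero-error scheme of some length with cost $\mathsf C_{\rm cut}(\mathbf A)$. The same holds for linear schemes.

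Both theorems come from a general correspondence. A *rank system* $\Sigma$ consists of finitely many unknowns and pairs $(u_j,u_j')$, $j\in[J]$. Each member of a pair is a word in the unknowns or the symbol $0$. The empty word is written $1$. Substituting $\ell\times\ell$ matrices for the unknowns gives the *profile*
$$\big(\operatorname{rank}(u_j-u_j')/\ell\big)_{j\in[J]}.$$
Let $\mathcal P(\Sigma,\mathbb F)$ be the set of all profiles over $\mathbb F$, and $\overline{\mathcal P}(\Sigma,\mathbb F)$ its closure.

**Theorem 7 (Universality).** From $\Sigma$ and $\mathsf K_c\ge2$ one can compute an assignment $\mathbf A_\Sigma$ and a rational affine map $\mathbf R$ such that, for every finite field, every generic $\mathbf F$ and every $\boldsymbol\rho\in[0,1]^J$,
$$\boldsymbol\rho\in\overline{\mathcal P}(\Sigma,\mathbb F)\iff\mathbf R(\boldsymbol\rho)\in\mathcal R_{\rm lin}(\mathbf A_\Sigma,\mathbf F)\iff\mathbf R(\boldsymbol\rho)\in\mathcal R(\mathbf A_\Sigma,\mathbf F).$$

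**Corollary 1.** Fix $\mathsf K_c\ge2$. In items 1–3, one assignment works for all generic tasks.

1. For some assignment, neither $\mathcal R$ nor $\mathcal R_{\rm lin}$ is semialgebraic. In particular, neither is a polyhedron.
2. For some assignment, $\mathsf C^\star=\mathsf C_{\rm cut}$ in odd characteristic and $\mathsf C^\star>\mathsf C_{\rm cut}$ in characteristic two.
3. For some assignment, no zero-error scheme of finite length attains $\mathsf C^\star$.
4. For generic tasks of the size in Theorem 5, achievability of a given cost remains undecidable when any fixed number of stragglers must be tolerated.

### B. Comparison with existing results

Kühne and Yashfe proved that exact and approximate multilinear representability of matroids are undecidable [13], [14]. Li proved that network coding is undecidable [15]. Recent work shows that linear rank cones are not polyhedral [16], and obtains undecidability for entropy and rank cones with a fixed number of variables [17], [18].

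Section VI uses the classical von Staudt encoding of matrices by their graphs. The use of the groups in Theorem 4 follows Kühne and Yashfe. Undecidability for a fixed system in which only the right-hand side varies also appears in [18]. We prove the version we need directly, because it must hold over all fields at once.

The main new step is Theorem 7. The network has one receiver, its storage is uncoded, and its coefficients cannot be chosen to encode anything. The closest converse is that of Sun [19], who used sumset inequalities to show that a cross-ratio can determine a computation capacity. Cross-ratios and subfields play a related role in Lemma 3.

The results have three limits.

- They concern exact thresholds, and do not exclude an algorithm that approximates $\mathsf C^\star$.
- For nonlinear schemes, the gap in Theorem 5(b) is proved separately for each field. We claim nothing about the limit of $\mathsf C^\star$ as $|\mathbb F|\to\infty$, which is the kind of quantity studied in [8].
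- They need unbounded message length, with the same $\mathbf F$ applied to every symbol, as in [3]. They do not cover the no-subpacketization model of [1], or its fractional variant in which different pieces of a message get independent coefficients.

## IV. Proof of Theorem 7: Achievable Scheme

**Example 1** ($(\mathsf K,\mathsf N,\mathsf C)=(4,6,1/2)$). Let
$$\mathcal C_1=\{1,2\},\quad\mathcal C_2=\{3,4\},\quad\mathcal C_3=\{1,3,5\},\quad\mathcal C_4=\{2,4,6\}.$$
After row operations, a generic task with $\mathsf K_c=2$ is $(W_1+aW_3+a'W_4,\ W_2+bW_3+b'W_4)$. Split each $W_k$ into halves $W_{k,1},W_{k,2}$ and send
$$\begin{aligned}X_1&=W_{1,1}+aW_{3,1},&X_3&=W_{2,1}+bW_{3,1},&X_5&=W_{3,2},\\X_2&=W_{1,2}+a'W_{4,2},&X_4&=W_{2,2}+b'W_{4,2},&X_6&=W_{4,1}.\end{aligned}$$
The master gets the first half of the task from $X_1,X_3,X_6$, and the second half from $X_2,X_4,X_5$. Workers 1 and 3 share dataset 3, and they handle the same half of $\mathbb F^{\mathsf L}$. We will use shared datasets to force such equalities between subspaces. $\square$

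### A. General structure of the assignment

A *direct-sum system* is a finite list of *gates* $v_1\oplus v_2=v_3$ between variables. A *weight vector* $\mathbf s$ gives each variable a number $s_v\in[0,1]$, with $s_{v_1}+s_{v_2}=s_{v_3}$ at every gate.

For $\mathsf K_c=2$, we build an assignment and nominal rates as follows. Only the rates depend on $\mathbf s$.

- **Groups.** Each variable $v$ has a group of two workers $v^+,v^-$, with rates $s_v$ and $1-s_v$. Each gate $\gamma:v_1\oplus v_2=v_3$ has a group of three workers $\gamma^1,\gamma^2,\gamma^3$, with rates $s_{v_1}$, $s_{v_2}$ and $1-s_{v_3}$.
- **Anchors.** Each group has one *anchor* dataset, stored by exactly that group. The group of anchor $i$ is $\mathcal G_i$, and $R(\mathcal G_i)=1$.
- **Links.** Each gate has three *links*
$$(\{v_1^+\},\{\gamma^1\}),\qquad(\{v_2^+\},\{\gamma^2\}),\qquad(\{v_3^+\},\{\gamma^1,\gamma^2\}).$$
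The two sides of a link $(\mathcal A,\mathcal B)$ lie in different groups and have the same total rate $s$. Each link has two *link datasets*. Each of these is stored by $\mathcal A\cup\mathcal B$ and by its own *helper*, a new worker of rate $1-s$ that stores nothing else.

For $\mathsf K_c>2$, add $\mathsf K_c-2$ extra datasets and one worker, numbered $0$, of rate $\mathsf K_c-2$. It stores all datasets and is the only worker to store the extra ones. Row operations put a generic task in the form
$$Y=(Y',\ W_{\rm extra}+\mathbf BW_{\rm old}),\qquad Y'=\mathbf F'W_{\rm old},\tag{1}$$
where $\mathbf F'$ is a generic task with two rows.

Denote the vector of nominal rates by $\mathbf R[\mathbf s]$. It is affine in $\mathbf s$.

### B. The scheme

**Proposition 1.** Suppose that subspaces $U_v\subseteq\mathbb F^{\mathsf L}$ satisfy $U_{v_1}\oplus U_{v_2}=U_{v_3}$ at every gate, and let $s_v=\dim U_v/\mathsf L$. Then every generic task has a zero-error linear scheme of length $\mathsf L$ with rates $\mathbf R[\mathbf s]$.

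*Proof.* Worker $0$, if present, sends the second part of (1). So assume $\mathsf K_c=2$.

For each group choose a decomposition $\mathbb F^{\mathsf L}=\bigoplus_{n\in\mathcal G_i}P_n$. Take $P_{v^+}=U_v$, $P_{\gamma^1}=U_{v_1}$ and $P_{\gamma^2}=U_{v_2}$, and give the last worker of each group any complement. The spaces $P_n$ on either side of a link then sum to the same $U_v$.

Let $k$ be a dataset of that link, and let $i,j$ be the two anchors involved. Choose a projection $\Pi_k$ onto $U_v$, and write $\mathbf f_k=a_{k,i}\mathbf f_i+a_{k,j}\mathbf f_j$. For each anchor $i$ put
$$\widetilde W_i=W_i+\sum_ka_{k,i}\Pi_kW_k,$$
where the sum is over the link datasets with a side in $\mathcal G_i$.

*Computing phase.* Worker $n\in\mathcal G_i$ sends the $P_n$-component of $\widetilde W_i$. If it does not store $k$, then the $P_n$-component of $\Pi_kW_k$ is zero, so it can compute this message. The helper of $k$ sends $(I-\Pi_k)W_k$. These transmissions have the nominal rates.

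*Decoding phase.* The master computes
$$Y=\sum_{\text{anchors }i}\mathbf f_i\widetilde W_i+\sum_{\text{link datasets }k}\mathbf f_k(I-\Pi_k)W_k.\qquad\blacksquare$$

## V. Proof of Theorem 7: Converse

**Proposition 2.** Consider a sequence of schemes for generic tasks on the assignment of Section IV, with vanishing error probability and $\limsup\mathsf L_n/\mathsf L\le R_n[\mathbf s]$ for all $n$. The length need not grow. Assume that either

(i) the field and the task are fixed, or

(ii) the schemes are linear, in which case the field and the task may vary.

Then there are $\mathbb F$-subspaces $U_v\subseteq\mathbb F^{\mathsf L}$ with
$$\|U_v\|\to s_v\ \text{ for every variable},\qquad U_{v_1}+U_{v_2}\approx U_{v_3}\ \text{ for every gate}.\tag{2}$$

In this section, entropies, mutual informations and Ruzsa distances are divided by $\mathsf L\log|\mathbb F|$. Fano's inequality and the rate constraints give
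$$H(Y\mid X_{[\mathsf N]})\to0,\qquad H(X_{\mathcal A})\le R(\mathcal A)+o(1),\tag{3}$$
where $X_{[\mathsf N]}$ stands for all transmissions.

We first reduce to $\mathsf K_c=2$. Given $W_{\rm old}$, the task determines $W_{\rm extra}$, and only $X_0$ is unknown. Hence $H(X_0\mid W_{\rm old})\ge\mathsf K_c-2-o(1)$, so $I(X_0;W_{\rm old})\to0$. Both $Y'$ and the other transmissions $X_{\rm old}$ are functions of $W_{\rm old}$. Therefore
$$H(Y'\mid X_{\rm old})\le H(Y'\mid X_{\rm old},X_0)+I(X_0;W_{\rm old})\to0.$$
Thus (3) holds for the task $\mathbf F'$ without worker $0$. From now on $\mathsf K_c=2$.

### A. Subgroups within one group of workers

Let $W_{-i}$ denote all messages except $W_i$. We say that a subgroup $\Lambda$ of $\mathbb F^{\mathsf L}$ *represents* $\mathcal A\subseteq\mathcal G_i$ if
$$\|\Lambda\|\to R(\mathcal A)\quad\text{and}\quad H(W_i\bmod\Lambda\mid W_{-i},X_{\mathcal G_i\setminus\mathcal A})\to0.$$

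**Lemma 1.** If $\Lambda$ represents $\mathcal A\subseteq\mathcal G_i$ and $\Lambda'$ represents $\mathcal A'\subseteq\mathcal G_i$, then $\|\Lambda\cap\Lambda'\|\to R(\mathcal A\cap\mathcal A')$.

*Proof.* Given $W_{-i}$, the task determines $W_i$, and the transmissions from outside $\mathcal G_i$ are fixed. So (3) gives $H(X_{\mathcal G_i}\mid W_{-i})\ge1-o(1)$. Since $R(\mathcal G_i)=1$, subadditivity forces
$$H(X_{\mathcal T}\mid W_{-i})\to R(\mathcal T)\quad\text{for every }\mathcal T\subseteq\mathcal G_i.\tag{4}$$

Condition on $W_{-i}$ throughout. The entropies of $W_i\bmod\Lambda$ and of $X_{\mathcal G_i\setminus\mathcal A}$ both tend to $1-R(\mathcal A)$. The second determines the first up to entropy $o(1)$. By the chain rule, the first also determines the second up to $o(1)$. The same holds for $\Lambda'$ and $\mathcal A'$.

The two cosets together are equivalent to $W_i\bmod(\Lambda\cap\Lambda')$. Hence
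$$1-\|\Lambda\cap\Lambda'\|=H(X_{\mathcal G_i\setminus(\mathcal A\cap\mathcal A')}\mid W_{-i})+o(1),$$
and (4) completes the proof. $\blacksquare$

In particular, any two subgroups that represent the same set satisfy $\Lambda\approx\Lambda'$.

### B. A link dataset produces a subgroup

**Lemma 2.** Let $k$ be a dataset of the link $(\mathcal A,\mathcal B)$, where $\mathcal A\subseteq\mathcal G_i$ and $\mathcal B\subseteq\mathcal G_j$. Write $\mathbf f_k=a\mathbf f_i+b\mathbf f_j$, so that $ab\neq0$. Then there is a subgroup $\Lambda$ such that $a\Lambda$ represents $\mathcal A$ and $b\Lambda$ represents $\mathcal B$. In case (ii), $\Lambda$ is an $\mathbb F$-subspace.

*Proof.* Let $s=R(\mathcal A)=R(\mathcal B)$, and let $Z$ collect all messages except $W_i,W_j,W_k$. Let $\eta$ be the transmission of the helper of $k$, and put
$$\xi=(Z,X_{\mathcal G_i\setminus\mathcal A}),\qquad\xi'=(Z,X_{\mathcal G_j\setminus\mathcal B}),\qquad\Theta=(\xi,\xi',\eta).$$
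Once $Z$ is fixed, $\xi$, $\xi'$ and $\eta$ are functions of $W_i$, $W_j$ and $W_k$, respectively. So these three messages are independent given $\Theta$, and their conditional laws depend only on $\xi$, $\xi'$ and $\eta$, respectively. Also, $\eta$ is independent of $(\xi,\xi')$.

Each of the three messages is observed at rate at most $1-s+o(1)$. Hence
$$H(W_i\mid\Theta),\ H(W_j\mid\Theta),\ H(W_k\mid\Theta)\ \ge\ s-o(1).\tag{5}$$

Given $Z$, the task is equivalent to $(W_i+aW_k,\ W_j+bW_k)$. Moreover, $\Theta$ and $X_{\mathcal A\cup\mathcal B}$ determine all transmissions. By (3),
$$\begin{aligned}2s+o(1)&\ge H(W_i+aW_k,\ W_j+bW_k\mid\Theta)\\&\ge H(W_i+aW_k\mid\Theta)+H(W_j+bW_k\mid W_i,W_k,\Theta)\\&=H(W_i+aW_k\mid\Theta)+H(W_j\mid\Theta).\end{aligned}$$
A sum of independent variables has at least the entropy of either term. With (5), this shows that $H(W_i+aW_k\mid\Theta)$, $H(W_i\mid\Theta)$ and $H(W_k\mid\Theta)$ all tend to $s$. The symmetric statements hold for $j$.

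Let $\mu_\xi$, $\mu'_{\xi'}$ and $\nu_\eta$ be the conditional laws of $a^{-1}W_i$, $b^{-1}W_j$ and $-W_k$. We have shown that
$$\mathbb E\,d[\mu_\xi;\nu_\eta]+\mathbb E\,d[\mu'_{\xi'};\nu_\eta]\to0.$$
Since $\eta$ is independent of $(\xi,\xi')$, we can fix a value of $\eta$, with law $\nu$, for which this still holds.

There is a subgroup $\Lambda$ with $d[\nu;\mathrm u_\Lambda]\to0$. In case (i), choose a value of $\xi$ with $d[\mu_\xi;\nu]\to0$ and apply Theorem 3. In case (ii), $\nu$ is uniform on a coset of the kernel of the helper's encoder, and we take $\Lambda$ to be that kernel. The triangle inequality now gives $\mathbb E\,d[\mu_\xi;\mathrm u_\Lambda]\to0$.

Put $\theta=H(W_i\bmod a\Lambda\mid\xi)$. Subtracting an independent uniform element of $\Lambda$ makes a variable uniform within its coset. Thus
$$\mathbb E\,d[\mu_\xi;\mathrm u_\Lambda]=\theta+\tfrac12\big(\|\Lambda\|-H(W_i\mid\xi)\big)\ge\tfrac12\theta,$$
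where the inequality uses $H(W_i\mid\xi)\le\theta+\|\Lambda\|$. So $\theta\to0$, and then $\|\Lambda\|\to s$. As $W_{-i}$ contains $Z$, the subgroup $a\Lambda$ represents $\mathcal A$. The same argument with $\mu'_{\xi'}$ shows that $b\Lambda$ represents $\mathcal B$. $\blacksquare$

### C. Removing the task coefficients

Over an extension field, $a\Lambda$ and $b\Lambda$ can be very different. The second dataset of each link rules this out.

**Lemma 3.** For every link, one $\mathbb F$-subspace represents both sides.

*Proof.* In case (ii) this is Lemma 2. In case (i), apply Lemma 2 to both datasets of the link, obtaining $(a,b,\Lambda)$ and $(a',b',\Lambda')$. By Lemma 1, $a\Lambda\approx a'\Lambda'$ and $b\Lambda\approx b'\Lambda'$. Hence the cross-ratio $\chi=a'b/(ab')$ satisfies
$$\chi\Lambda\approx(a'/a)\Lambda'\approx\Lambda.$$
By genericity, $\mathbb F=\mathbb F_p[\chi]$. So the $\mathbb F$-span of $\Lambda$ is
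$$\widehat\Lambda=\sum_{0\le t<[\mathbb F:\mathbb F_p]}\chi^t\Lambda.$$
The number of terms is fixed, so $\widehat\Lambda\approx\Lambda$. The subspace $\widehat\Lambda$ contains $a\Lambda$ and $b\Lambda$ and has the same limiting size. It therefore represents both sides. $\blacksquare$

*Proof of Proposition 2.* Attach to each link the subspace from Lemma 3. By Lemma 1, the subspaces of all links with side $\{v^+\}$ agree up to $\approx$. Let $U_v$ be one of them.

At a gate, let $\Lambda_1,\Lambda_2,\Lambda_3$ be the subspaces of its three links. They represent $\{\gamma^1\}$, $\{\gamma^2\}$ and $\{\gamma^1,\gamma^2\}$. Lemma 1 gives $\|\Lambda_1\cap\Lambda_2\|\to0$ and $\Lambda_1,\Lambda_2\lesssim\Lambda_3$. Comparing sizes gives $\Lambda_1+\Lambda_2\approx\Lambda_3$, which proves (2). $\blacksquare$

## VI. Proof of Theorem 7: From Rank Systems to Direct Sums

Let $\mathcal W$ consist of the empty word, the unknowns and all contiguous subwords of the words in $\Sigma$. Build the following direct-sum system, where $1\le i<i'\le3$.

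1. **Axes.** Take $E_1,E_2,E_3$ of weight $1/3$, $E_{ii'}$ of weight $2/3$, and $E$ of weight $1$. The gates are $E_i\oplus E_{i'}=E_{ii'}$ and $E_{12}\oplus E_3=E$.
2. **Graphs.** For $u\in\mathcal W$, take $\Gamma^u_{ii'}$ of weight $1/3$ and the gate $\Gamma^u_{ii'}\oplus E_{i'}=E_{ii'}$. For the empty word, add $\Gamma^1_{ii'}\oplus E_i=E_{ii'}$. Let $\Gamma^0_{12}$ mean $E_1$.
3. **Products.** Whenever $u,u',u'u\in\mathcal W$, take $\Xi^{u,u'}$ of weight $2/3$ and the gates
$$\Gamma^u_{12}\oplus\Gamma^{u'}_{23}=\Xi^{u,u'},\qquad\Gamma^{u'u}_{13}\oplus\Gamma^{u'}_{23}=\Xi^{u,u'}.$$
4. **Ranks.** For $j\in[J]$, take $I_j$ of weight $(1-\rho_j)/3$, $N_j$ and $N_j'$ of weight $\rho_j/3$, and $T_j$ of weight $(1+\rho_j)/3$. The gates are
$$I_j\oplus N_j=\Gamma^{u_j}_{12},\qquad I_j\oplus N_j'=\Gamma^{u_j'}_{12},\qquad\Gamma^{u_j}_{12}\oplus N_j'=T_j.$$

Call the weight vector $\mathbf s(\boldsymbol\rho)$. Let $\mathbf A_\Sigma$ be the assignment of Section IV for this system, and put $\mathbf R(\boldsymbol\rho)=\mathbf R[\mathbf s(\boldsymbol\rho)]$.

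**Lemma 4.**

(a) Matrices with profile $\boldsymbol\rho$ yield subspaces that satisfy all gates exactly and have sizes $\mathbf s(\boldsymbol\rho)$.

(b) Subspaces that satisfy (2) for $\mathbf s(\boldsymbol\rho)$ yield $\ell\times\ell$ matrices over the same fields, with $\ell\le\mathsf L$, whose profiles tend to $\boldsymbol\rho$.

*Proof.* In $(\mathbb F^\ell)^3$, let $\Gamma_{ii'}(\mathbf M)$ consist of the vectors with some $\mathbf x$ in block $i$, $-\mathbf M\mathbf x$ in block $i'$ and zero in the remaining block. Then
$$\begin{aligned}\Gamma_{12}(\mathbf M)\oplus\Gamma_{23}(\mathbf M')&=\{\mathbf M'\mathbf M\mathbf x_1+\mathbf M'\mathbf x_2+\mathbf x_3=0\},\\\Gamma_{13}(\mathbf M'')\oplus\Gamma_{23}(\mathbf M')&=\{\mathbf M''\mathbf x_1+\mathbf M'\mathbf x_2+\mathbf x_3=0\}.\end{aligned}\tag{6}$$
These two spaces intersect in dimension $2\ell-\operatorname{rank}(\mathbf M''-\mathbf M'\mathbf M)$. Also,
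$$\dim\big(\Gamma_{12}(\mathbf M)+\Gamma_{12}(\mathbf M')\big)=\ell+\operatorname{rank}(\mathbf M-\mathbf M').\tag{7}$$

(a) Use the three blocks as axes and the graphs of the evaluated words as graphs. The product gates hold by (6). Let $I_j$ and $T_j$ be the intersection and the sum of the two graphs concerned. Let $N_j$ and $N_j'$ be complements of $I_j$ in those graphs. The sizes follow from (7).

(b) We use the name of a variable for its subspace. The axes have sizes tending to $1/3$, and their sum has size tending to $1$. So we may replace them by independent subspaces of them that have a common dimension $\ell$, with $\ell/\mathsf L\to1/3$. We replace $E_{ii'}$ by $E_i\oplus E_{i'}$. These changes preserve (2).

By the graph gate, $\Gamma^u_{ii'}\cap E_{ii'}$ projects onto a subspace of $E_i$ of dimension $\ell-o(\ell)$. Choose a linear section over that subspace and extend it to a graph over $E_i$. This gives a matrix $\mathbf M^u_{ii'}$ with $\Gamma^u_{ii'}\approx\Gamma_{ii'}(\mathbf M^u_{ii'})$.

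The extra gates for the empty word show that $\mathbf M^1_{12}$ and $\mathbf M^1_{23}$ have rank $\ell-o(\ell)$. After changes of rank $o(\ell)$ they are invertible. Choose bases of $E_2$ and $E_3$ in which both are the identity.

By (6), the product gates give
$$\mathbf M^{u'u}_{13}\approx\mathbf M^{u'}_{23}\mathbf M^u_{12}.$$
Taking one of the two words empty shows that $\mathbf M^u_{12}\approx\mathbf M^u_{13}\approx\mathbf M^u_{23}$. Substitute $\mathbf M^x_{12}$ for each unknown $x$. By induction on length, each $u\in\mathcal W$ then evaluates to a matrix $\approx\mathbf M^u_{12}$.

Finally, the rank gates give $\Gamma^{u_j}_{12}+\Gamma^{u_j'}_{12}\approx T_j$. By (7), $\operatorname{rank}(u_j-u_j')/\ell\to\rho_j$. $\blacksquare$

*Proof of Theorem 7.* Suppose $\boldsymbol\rho\in\overline{\mathcal P}$. Lemma 4(a) and Proposition 1 give linear schemes whose rates tend to $\mathbf R(\boldsymbol\rho)$, and repeating them makes $\mathsf L\to\infty$. Next, $\mathcal R_{\rm lin}\subseteq\mathcal R$. Finally, if $\mathbf R(\boldsymbol\rho)\in\mathcal R$, then Proposition 2(i) and Lemma 4(b) give $\boldsymbol\rho\in\overline{\mathcal P}$. $\blacksquare$

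## VII. Proofs of Theorems 5 and 6 and Corollary 1

### A. Equal costs for all workers

Let $\boldsymbol\rho$ be rational, and let $r$ be the least common denominator of the rates $R_n(\boldsymbol\rho)$. Form $\mathbf A(\Sigma,\boldsymbol\rho)$ by replacing worker $n$ of $\mathbf A_\Sigma$ with $rR_n(\boldsymbol\rho)$ copies. Workers of rate zero disappear. The datasets do not change.

**Lemma 5.** The assignment $\mathbf A(\Sigma,\boldsymbol\rho)$ has $\mathsf C_{\rm cut}=1/r$. If $\mathsf K_c=2$, its smallest replication factor is $r$. For generic tasks:

(a) $\mathsf C^\star=1/r$ if and only if $\mathsf C^\star_{\rm lin}=1/r$, if and only if $\boldsymbol\rho\in\overline{\mathcal P}(\Sigma,\mathbb F)$.

(b) If $\mathsf C^\star_{\rm lin}\to1/r$ along a sequence of fields and tasks, then $\boldsymbol\rho$ is a limit of profiles over those fields.

(c) A zero-error scheme of cost $1/r$ exists if and only if a linear one does, if and only if $\boldsymbol\rho\in\mathcal P(\Sigma,\mathbb F)$.

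*Proof.* First ignore worker $0$. The workers that store an anchor have total rate $1$, and those that store a link dataset have total rate $1+s$. For any two datasets the total is at least $2$:

- Two anchors have disjoint groups.
- An anchor and a link dataset give at least $1+s+(1-s)$.
- Link datasets with weights $s\ge s'$ give at least $(1+s)+(1-s')$.

So if a nonempty $\mathcal Q$ contains $t$ old datasets, its workers, including worker $0$, have total rate at least
$$\mathsf K_c-2+\min\{t,2\}\ge\min\{|\mathcal Q|,\mathsf K_c\}.$$
Equality holds for one anchor together with all extra datasets. This proves the first two claims.

Concatenating the transmissions of the copies turns schemes of cost $1/r+o(1)$ into schemes for $\mathbf A_\Sigma$ with rates at most $\mathbf R(\boldsymbol\rho)+o(1)$. Proposition 2 and Lemma 4(b) then give (b), and show that $\mathsf C^\star=1/r$ implies $\boldsymbol\rho\in\overline{\mathcal P}$.

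Given one zero-error scheme of cost $1/r$, apply the same argument to the constant sequence. Only finitely many profiles have $\ell\le\mathsf L$, so $\boldsymbol\rho\in\mathcal P$.

Conversely, if $\boldsymbol\rho\in\overline{\mathcal P}$, take the linear schemes of Theorem 7 and split each transmission evenly among the copies. A deleted worker sent $o(\mathsf L)$ symbols. Its transmission is a sum of one term per dataset, and each term can be sent by a remaining worker that stores that dataset. The cost therefore tends to $1/r$.

If $\boldsymbol\rho\in\mathcal P$, Lemma 4(a) and Proposition 1 give the rates exactly. Repeating that scheme $r$ times allows an exact split. $\blacksquare$

### B. One rank system for all words of a group

Let $G$ be a finitely presented group. Present it as a monoid, with generators $g_1,\dots,g_e$ and finitely many relations of the form $w=1$. Enumerate all words by
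$$w_0=1,\qquad w_{ej+i}=w_jg_i\quad(j\ge0,\ i\in[e]).$$

The system $\Sigma_G$ has unknowns $x,y,z,\pi,\omega,\tau,\Delta,\varphi,g_1,\dots,g_e$. An equation below means a pair with target rank zero. We impose the relations of $G$ and, for all $i\in[e]$,
$$xy=yx,\quad x=zy,\quad\pi y=0,\quad\pi x=x\pi,\tag{8}$$
$$\pi\omega=\omega,\quad\omega^2=\omega,\quad\omega x=0,\quad\pi\tau=\tau,\quad x\tau=0,\tag{9}$$
$$\begin{gathered}\Delta x=x^e\Delta,\quad\Delta\omega=\omega,\quad\varphi\omega=\omega,\\g_ix=xg_i,\quad g_i\omega=\omega g_i,\quad\varphi x^i\Delta=x^i\Delta\varphi g_i.\end{gathered}\tag{10}$$
Write $\operatorname{rk}=\operatorname{rank}/\ell$. For $m\ge1$ and $\beta=2/(m(m+1))$, the four remaining targets are
$$\operatorname{rk}\pi=m\beta,\quad\operatorname{rk}(x\pi)=(m-1)\beta,\quad\operatorname{rk}\omega=\beta,\quad\operatorname{rk}(\varphi\tau-\tau)=\beta/2.\tag{11}$$
Call the full target vector $\boldsymbol\rho^{(m)}$. The system itself does not depend on $m$.

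The first two targets force a chain of length $m$. Equations (10) write the word $w_j$ at position $j$ of the chain. The last target tests the word at its end.

**Lemma 6.**

(a) If $\boldsymbol\rho^{(m)}$ is a limit of profiles, over fields that may vary, then $w_{m-1}\ne1$ in $G$.

(b) If $G$ is solvable and $w_{m-1}\ne1$ in $G$, then $\boldsymbol\rho^{(m)}\in\overline{\mathcal P}(\Sigma_G,\mathbb F)$ for every $\mathbb F$.

(c) For every $\mathbb F$, we have $\boldsymbol\rho^{(m)}\in\mathcal P(\Sigma_G,\mathbb F)$ if and only if $w_{m-1}$ is nontrivial in some finite quotient of $G$.

*Proof.* (a) All equations hold up to $\approx$, and all numerical relations below hold up to $o(1)$. Put $B=\operatorname{im}\pi$, $a_j=\operatorname{rk}x^j$ and $b_j=\operatorname{rk}(x^j\pi)$.

By (8), $x^jB\lesssim B$. By (11), $\|B\cap\ker x\|=\beta$. Hence $b_j-b_{j+1}=\|x^jB\cap\ker x\|\le\beta$, and so $b_j\ge(m-j)\beta$.

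Next, $\operatorname{im}(x^jy)$ is contained in $\operatorname{im}x^j$, and $\pi x^jy\approx0$. Also,
$$\operatorname{rk}(x^jy)=\operatorname{rk}(yx^j)\ge\operatorname{rk}(zyx^j)=a_{j+1}.$$
Therefore $b_j=\operatorname{rk}(\pi x^j)\le a_j-a_{j+1}$. Summing gives
$$1=\sum_{j=0}^{m-1}(m-j)\beta\le\sum_{j=0}^{m-1}b_j\le1-a_m.$$
So $x^m\approx0$ and $b_{m-1}=\beta$. It follows that $x^{m-1}B\lesssim B\cap\ker x$. These spaces have equal sizes, so $x^{m-1}B\approx B\cap\ker x$.

By (9), $\operatorname{im}\omega\lesssim B$ and $\operatorname{im}\omega\cap xB\approx0$. Comparing sizes gives $B\approx\operatorname{im}\omega+xB$. Applying $x^{m-1}$ gives $x^{m-1}B\approx\operatorname{im}(x^{m-1}\omega)$. Since (9) also gives $\operatorname{im}\tau\lesssim B\cap\ker x$, we obtain
$$\operatorname{im}\tau\lesssim\operatorname{im}(x^{m-1}\omega).\tag{12}$$

We claim that $\varphi x^j\omega\approx x^j\omega w_j$ for each fixed $j$. This holds for $j=0$. If it holds for $j$, then (10) gives
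$$\varphi x^{ej+i}\omega\approx\varphi x^i\Delta x^j\omega\approx x^i\Delta\varphi x^j\omega g_i\approx x^i\Delta x^j\omega w_jg_i\approx x^{ej+i}\omega w_{ej+i}.$$
The claim follows by induction. Combining it with (11) and (12),
$$\beta/2=\operatorname{rk}\big((\varphi-1)\tau\big)\le\operatorname{rk}\big((\varphi-1)x^{m-1}\omega\big)\le\operatorname{rk}(w_{m-1}-1).\tag{13}$$
If $w_{m-1}=1$ in $G$, a finite derivation from the relations gives $w_{m-1}\approx1$. This contradicts (13).

(b) Suppose the $g_i$ act by some matrices on a space $V$. Take one copy of $V$ for each cell $(j,l)$ with $j,l\ge0$ and $j+l<m$. There are $1/\beta$ cells. On the direct sum of these copies, define
$$\begin{aligned}x&:(j,l)\mapsto(j+1,l),&y&:(j,l)\mapsto(j,l+1),\\z&:(j,l)\mapsto(j+1,l-1),&\Delta&:(j,l)\mapsto(ej,l).\end{aligned}$$
Each map is the identity between the two copies, and is zero if the target is not a cell. Let $\pi$ project onto the cells with $l=0$, and let $\omega$ project onto $(0,0)$. On cell $(j,l)$, let $g_i$ act as it does on $V$, and let $\varphi$ act as $w_j$.

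Choose a subspace $V'\subseteq V$ on which $w_{m-1}-1$ is injective. Let $\tau$ be any map whose image is $V'$ in cell $(m-1,0)$. Direct substitution verifies (8)–(10) and the first three targets in (11). The last rank is $\beta\dim V'/\dim V$.

A solvable group is amenable. So there are finite sets $\Phi\subseteq G$ with $|g_i\Phi\setminus\Phi|/|\Phi|\to0$ for all $i$. Extend left multiplication by $g_i$, where it stays in $\Phi$, to a permutation of $\Phi$, and take $V=\mathbb F^\Phi$. Every fixed word then acts as left multiplication on all but $o(|\Phi|)$ points. Thus the relations of $G$ hold up to $\approx$, and $w_{m-1}$ has $o(|\Phi|)$ fixed points.

Over any field, a permutation matrix minus the identity has rank equal to the number of points minus the number of cycles. For $w_{m-1}$ this is at least $(1/2-o(1))|\Phi|$. So we can choose $V'$ with $\dim V'/\dim V\to1/2$.

(c) An exact solution defines a homomorphism from $G$ to the finite group $\mathrm{GL}_\ell(\mathbb F)$. By (13), applied to the constant sequence, the image of $w_{m-1}$ is nontrivial. Conversely, use the construction in (b) with $V$ equal to two copies of the regular representation of the finite quotient. The relations hold exactly, and we can take $\dim V'=\dim V/2$. $\blacksquare$

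### C. Completion of the proofs

*Proof of Theorem 5.* Take $G$ from Theorem 4(a), and put
$$\mathbf A_m=\mathbf A(\Sigma_G,\boldsymbol\rho^{(m)}),\qquad\Omega=\{m:w_{m-1}\ne1\text{ in }G\}.$$
The number of datasets does not depend on $m$. The index of a word is computable, so $\Omega$ is undecidable. Part (a) follows from Lemmas 6(b) and 5(a).

Let $m\notin\Omega$. Lemmas 6(a) and 5(a), with Theorem 2, give the strict inequality. If no uniform $\delta_m$ existed, then $\mathsf C^\star_{\rm lin}$ would tend to $1/r$ along some sequence of fields and generic tasks. This contradicts Lemmas 5(b) and 6(a). $\blacksquare$

*Proof of Theorem 6.* Use the same assignments with $G$ from Theorem 4(b), and combine Lemmas 5(c) and 6(c). $\blacksquare$

*Proof of Corollary 1.* Let $G$ be as in Theorem 4(a).

1. The vector $\mathbf R(\boldsymbol\rho^{(m)})$ is a rational function of $m$. If either region of $\mathbf A_{\Sigma_G}$ were semialgebraic, the real $m\ge1$ for which it contains this vector would form a finite union of intervals and points. By Theorem 7 and Lemma 6, $\Omega$ would be finite or cofinite, hence decidable.

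2. Apply Lemma 5(a) to the system $x^2=1$, $\operatorname{rk}(x-1)=1$. In odd characteristic, $x=-1$ is a solution. In characteristic two, $x^2\approx1$ gives $(x-1)^2\approx0$, so $\operatorname{rk}(x-1)\le1/2+o(1)$.

3. Some nontrivial word of $G$ is trivial in every finite quotient. Otherwise, enumerating derivations and finite quotients in parallel would solve the word problem. For that word, apply Theorem 5(a) and Lemmas 5(c) and 6(c).

4. To tolerate $\sigma$ stragglers, add $\sigma$ workers that store everything. They may all straggle, so the optimal cost cannot fall below that of the original system. Conversely, they can compute all the original transmissions, pad them to a common length, and send the parities of an MDS code over the extension field of that degree. For long messages this code exists and is $\mathbb F$-linear. The optimal costs are therefore unchanged. $\blacksquare$

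## VIII. Conclusions

With long messages and an arbitrary data assignment, the optimal cost of one linear combination has a closed form. For two or more generic combinations, it is undecidable whether the optimal cost equals the converse bound, even when the task and the number of datasets are fixed. Effective exact characterizations must therefore restrict the assignment or the coding model.

Three questions remain open. The first is the smallest $\mathsf K$ for which undecidability occurs, since our constant is large. The second is whether the optimal cost can be approximated to any given precision. The third is whether the cost of nonlinear schemes remains undecidable in the limit of large fields.
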